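# Iteration bounds for a modified Yabe–Takano conjugate gradient method under arbitrary Wolfe steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Li and He proved that their modified Yabe–Takano method DYT1 satisfies $\liminf\|g_k\|=0$ for smooth nonconvex functions with a bounded level set. For the same method, with its free vector chosen as the last step, we bound the number of iterations needed to reach $\|g_k\|<\varepsilon$, uniformly over all Wolfe steplengths. The bound is $O(\log(1/\varepsilon))$ if the function is $C^2$ and its stationary points are nondegenerate and have distinct values. This situation is generic and allows saddle points. If the values may coincide, the bound is $O(1/\varepsilon)$, and a planar example attains this order for a range of parameters that includes the published ones. With a Lipschitz Hessian and no nondegeneracy, the bound is $O(\varepsilon^{-7/2})$. The logarithmic bound extends to the PRP+ and HS+ methods under the sufficient descent condition. No angle condition is imposed.

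**Mathematics Subject Classification.** 49M37, 65K05, 90C26, 90C60.

**Keywords.** Yabe–Takano conjugate gradient method, Wolfe conditions, iteration complexity, Morse function, saddle point.

## 1. Introduction

We study the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is smooth and possibly nonconvex. We write $g=\nabla f$, $f_k=f(x_k)$, $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$ and $s_k=x_{k+1}-x_k$.

A conjugate gradient (CG) method sets $x_{k+1}=x_k+\alpha_kd_k$. In this paper $\alpha_k>0$ is any steplength that satisfies the Wolfe conditions

$$f_{k+1}-f_k\le\rho_1\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.2}$$

with $0<\rho_1<\sigma<1$. The classical directions are

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.3}$$

The Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS) and other choices of $\beta_k$ are surveyed in [11]. Most analyses use the sufficient descent condition

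$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad c_1>0. \tag{1.4}$$

Without a safeguard, the PRP and HS methods can fail on nonconvex functions [14]; see also [3, 7]. Gilbert and Nocedal [9] proved $\liminf\|g_k\|=0$ under (1.4) for the versions PRP+ and HS+, in which negative parameters are replaced by zero. The nonconvex theorems of Dai and Liao [5], Yabe and Takano [15], Hager and Zhang [10], and Dai and Kou [4] have the same conclusion. So does the main theorem of Dong, Li and He [8, Thm. 3.4], whose three-term method DYT1 satisfies (1.4) automatically.

Quantitative results are known for methods designed to admit them. Chan–Renous-Legoubin and Royer [2] and Neumaier, Kimiaei and Azmi [13] obtain $O(\varepsilon^{-2})$ bounds for reaching $\|g_k\|<\varepsilon$. In [13] the bound improves to $O(\log(1/\varepsilon))$ when a strong minimizer is the only stationary point. If the angle between $d_k$ and $-g_k$ is kept away from $\pi/2$, as in [12], then the analysis of steepest descent applies, including the Łojasiewicz technique of [1]. For the unmodified PRP method, Das Gupta *et al.* [6] prove a contraction factor $1-\Theta(\kappa^{-2})$, assuming exact line searches and strong convexity with condition number $\kappa$.

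We know of no published iteration bound for DYT1, and of no published logarithmic bound for PRP+ or HS+ that allows saddle points. We prove such bounds without changing the methods or their line search. For DYT1, with the free vector used in the experiments of [8] and a bounded level set, the results are as follows.

| Hypothesis on $f$ | Iterations to reach $\Vert g_k\Vert<\varepsilon$ |
|---|---|
| Hölder Hessian with exponent $\nu$ (Lipschitz gradient if $\nu=0$) | $O(\varepsilon^{-3-1/(1+\nu)})$ |
| $C^2$, nondegenerate stationary points | $O(\varepsilon^{-1})$ |
| $C^2$, nondegenerate stationary points with distinct values | $CJ\kappa\log(1/\varepsilon)+O(1)$ |

Here $J$ is the number of stationary points in the level set, $\kappa$ is the condition number (3.2), and $C$ depends only on $\rho_1$ and $\sigma$. The last row is the main result. Its hypothesis is generic among $C^2$ functions, and its order in $\kappa$ and $\varepsilon$ is that of steepest descent. Under an angle condition the distinctness of the values would be irrelevant. For DYT1 it cannot be dropped.

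Section 2 recalls the method and introduces a potential function. Section 3 proves the three bounds. Section 4 carries the technique over to other CG methods and gives a local rate. Section 5 shows that the second bound is attained, and Section 6 concludes.

## 2. Motivation and properties

Yabe and Takano [15] brought function values into the Dai–Liao parameter through

$$\theta_{k-1}=6(f_{k-1}-f_k)+3(g_{k-1}+g_k)^Ts_{k-1}.$$

Dong, Li and He [8] correct $y_{k-1}$ by a multiple of $\max\{0,\theta_{k-1}\}u_k$, where $u_k$ is a free vector. Throughout the paper we take $u_k=s_{k-1}$, as in their experiments. Then

$$\lambda_{k-1}=y_{k-1}+\rho\frac{\max\{0,\theta_{k-1}\}}{\|s_{k-1}\|^2}s_{k-1}, \tag{2.1}$$

and their direction is

$$d_k=-g_k+\frac{g_k^T\lambda_{k-1}-\xi g_k^Ts_{k-1}}{d_{k-1}^T\lambda_{k-1}}d_{k-1}-\frac{g_k^Td_{k-1}}{d_{k-1}^T\lambda_{k-1}}\lambda_{k-1}. \tag{2.2}$$

The method restarts when

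$$\Upsilon_k\|d_{k-1}\|\ge\mu\|g_k\|,\qquad \Upsilon_k=\max\{\|g_k\|\|\lambda_{k-1}\|,\ \xi|g_k^Ts_{k-1}|\}. \tag{2.3}$$

**Algorithm 2.1** (DYT1 method [8])**.**

*Step 1.* Choose $x_1$, positive constants $\varepsilon,\rho,\xi,\mu$, and $0<\rho_1<\sigma<1$. Set $k=1$.

*Step 2.* Stop if $\|g_k\|<\varepsilon$. Put $d_k=-g_k$ if $k=1$ or (2.3) holds, and use (2.2) otherwise.

*Step 3.* Take any $\alpha_k$ satisfying (1.2).

*Step 4.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 2.

An *infinite run* is one in which the stopping test is omitted and all $g_k\ne0$.

Two features of the method stand in the way of a rate.

1. The test (2.3) is not homogeneous. Near a stationary point it only guarantees that the cosine between $d_k$ and $-g_k$ is at least of order $\|g_{k-1}\|^2$. The proof in [8], read quantitatively, therefore gives $O(\varepsilon^{-6})$.
2. The coefficient of $d_{k-1}$ may be negative, and near a saddle point $s_k^Ty_k/\|s_k\|^2$ may be arbitrarily small. Hence neither the argument of [9] nor the usual argument for convex functions applies.

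Our starting point is that the leading coefficient in (2.2) has the sign of $g_k^Ty_{k-1}$. Where $f$ is nearly quadratic, the corresponding term points in a direction along which $\|g\|$ does not decrease. A step with little progress must then lengthen the gradient or improve the next angle.

We use the notation

$$G_k=\|g_k\|,\quad D_k=\|d_k\|,\quad S_k=\|s_k\|,\quad \Delta_k=f_k-f_{k+1},$$

$$v_k=d_k/D_k,\qquad p_k=-g_k^Tv_k,\qquad \ell_k=v_k^T\lambda_k .$$

Since $\lambda_{k-1}-y_{k-1}$ is a multiple of $v_{k-1}$, formula (2.2) is the same as

$$d_k=-g_k+\frac{g_k^Ty_{k-1}}{\ell_{k-1}}v_{k-1}-\tau_k(y_{k-1}+\xi s_{k-1}),\qquad \tau_k=\frac{g_k^Tv_{k-1}}{\ell_{k-1}}. \tag{2.4}$$

The first lemma essentially collects estimates from [8].

**Lemma 2.2.** *Algorithm* 2.1 *satisfies*

$$-g_k^Td_k\ge G_k^2,\qquad \ell_k\ge v_k^Ty_k\ge(1-\sigma)p_k,\qquad \Delta_k\ge\rho_1p_kS_k\ge\rho_1\alpha_kG_k^2. \tag{2.5}$$

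*For $k\ge2$ and $c_0=(1+3\mu/(1-\sigma))^{-1}$,*

$$p_k\ge c_0G_k\min\{1,G_{k-1}^2\}. \tag{2.6}$$

*If there is no restart at $k\ge2$, then*

$$|\tau_k|\le\frac1{1-\sigma},\qquad p_{k-1}\ge\frac{G_{k-1}^2\|y_{k-1}\|}{\mu}. \tag{2.7}$$

*Proof.* For a given $k$, the first inequality in (2.5) implies the others, by (1.2) and (2.1). It holds at $k=1$ and at restarts. Otherwise it follows by induction from

$$-g_k^Td_k=G_k^2+\xi S_{k-1}(g_k^Tv_{k-1})^2/\ell_{k-1}. \tag{2.8}$$

In particular $p_k\ge G_k^2/D_k$. At a restart (2.6) is clear. Otherwise it follows from

$$D_k\le G_k+\frac{3\Upsilon_kD_{k-1}}{d_{k-1}^T\lambda_{k-1}}\le G_k\Big(1+\frac{3\mu}{(1-\sigma)G_{k-1}^2}\Big).$$

The bound on $\tau_k$ follows from $-\sigma p_{k-1}\le g_k^Tv_{k-1}\le v_{k-1}^Ty_{k-1}$. Finally, $\|y_{k-1}\|\le\|\lambda_{k-1}\|$ because $s_{k-1}^Ty_{k-1}>0$. Without a restart we thus have $\|y_{k-1}\|D_{k-1}<\mu$, which gives the last claim. ∎

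Put

$$T_k=\frac{G_k}{p_k}\ge1,\qquad b_k=\frac{\|y_k\|}{G_k},\qquad \delta_k=\frac{\sqrt{\xi\Delta_k}}{G_k},\qquad C_0=\frac4{\rho_1(1-\sigma)}.$$

**Lemma 2.3.** *We have*

$$T_{k+1}\le C_0(b_k+\delta_k)T_k. \tag{2.9}$$

*If $k\ge2$ and $G_k\ge G_{k-1}/2$, then every matrix $H$ with $Hs_{k-1}=y_{k-1}$ satisfies*

$$g_k^THs_k\ge-C_0(\|H\|+\xi)\Delta_k. \tag{2.10}$$

*Proof.* Suppose that there is no restart at $k+1$. By (2.8), $-g_{k+1}^Td_{k+1}$ is at least $G_{k+1}^2$ and at least $2G_{k+1}|g_{k+1}^Tv_k|\sqrt{\xi S_k/\ell_k}$. We use the second bound for the term of (2.4) that contains $\xi$, and the first for the other terms. This gives

$$T_{k+1}=\frac{G_{k+1}D_{k+1}}{-g_{k+1}^Td_{k+1}}\le1+\frac{2\|y_k\|}{\ell_k}+\frac12\sqrt{\frac{\xi S_k}{\ell_k}}\le\frac{3\|y_k\|}{(1-\sigma)p_k}+\frac{\sqrt{\xi\Delta_k}}{2\sqrt{\rho_1(1-\sigma)}\,p_k},$$

where the last step uses (2.5). The same bound holds at a restart, where $T_{k+1}=1$. This proves (2.9).

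Next, $Hv_{k-1}=y_{k-1}/S_{k-1}$ and $\|y_{k-1}\|\le3G_k$. Without a restart, (2.4) and (2.7) give

$$g_k^THd_k=-g_k^THg_k+\frac{(g_k^Ty_{k-1})^2}{\ell_{k-1}S_{k-1}}-\tau_kg_k^T(H+\xi I)y_{k-1}\ge-\frac{4(\|H\|+\xi)}{1-\sigma}G_k^2 .$$

The final bound also holds at a restart. Multiplying by $\alpha_k\le\Delta_k/(\rho_1G_k^2)$ proves (2.10). ∎

From now on $\log$ is the logarithm to base 2. The letter $C$ denotes positive constants that depend only on $C_0$ and may change from line to line. Define

$$A=16C_0^2,\qquad \eta=\frac1{6AC_0},\qquad \Psi_k=\log\frac{G_k^{2A}}{T_k}.$$

Call an index $k\ge2$ *passive* if there is a matrix $H$ such that

$$Hs_{k-1}=y_{k-1},\qquad (\|H\|+\xi)\Delta_k\le\eta G_k^2,\qquad \|y_k-Hs_k\|\le\eta(G_k+\|y_k\|). \tag{2.11}$$

All other indices, including $k=1$, are *active*.

**Lemma 2.4.** *Let $i<i'$, and suppose that every $k$ with $i<k<i'$ is passive. Then there is $j\in[i,i']$ such that*

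$$i'-i\le\Psi_{i'}-\Psi_i+C\log\Big(2+\frac{G_i^2+\xi\Delta_i}{G_j^2}\Big). \tag{2.12}$$

*Proof.* Let $R_k=G_{k+1}/G_k$. Suppose first that $k$ is passive and $R_{k-1}\ge1/2$. From (2.10), (2.11) and $C_0\ge4$,

$$R_k^2=1+b_k^2+\frac{2g_k^Ty_k}{G_k^2}\ge1+b_k^2-2C_0\eta-2\eta(1+b_k)\ge(1-3C_0\eta)(1+b_k^2).$$

Also $\delta_k\le\sqrt\eta\le1/(8C_0)$. Bernoulli's inequality yields

$$R_k^{2A}\ge\tfrac12(1+Ab_k^2)\ge\tfrac14+2C_0b_k\ge2C_0(b_k+\delta_k).$$

Together with (2.9), this shows that

$$\Psi_{k+1}\ge\Psi_k+1\qquad\text{and}\qquad R_k\ge1/2. \tag{2.13}$$

For an arbitrary $k$ we have $b_k\le1+R_k$, so (2.9) gives

$$\Psi_{k+1}-\Psi_k\ge2A\log\min\{1,R_k\}-\log\big(C_0(2+\delta_k)\big). \tag{2.14}$$

Let $j$ be the first index in $[i,i')$ with $R_j\ge1/2$, and let $j=i'$ if there is none. Then $0\le j-i\le\log(G_i/G_j)$. By induction, (2.13) holds for $j<k<i'$.

At most $j-i+1$ indices of $[i,i')$ remain, and we apply (2.14) to them. Their factors $\min\{1,R_k\}$ have product at least $G_j/(2G_i)$, and $\delta_k\le1$ for $k>i$. Summing, we obtain

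$$i'-i\le\Psi_{i'}-\Psi_i+C\big(1+\log(G_i/G_j)+\log(1+\delta_i)\big).$$

Since $G_j\le G_i$, this implies (2.12). ∎

## 3. Global complexity of the DYT1 method

We work under the hypotheses of [8], where Lipschitz continuity enters through the Zoutendijk condition.

**Assumption 3.1.** The gradient $g$ is locally Lipschitz, and $x_1$ lies in a bounded level set $\Omega=\{x:f(x)\le\bar f\}$.

Let $B$ be a compact convex neighbourhood of $\Omega$, and let $L$ be a Lipschitz constant of $g$ on $B$. Put $\Gamma=\max_\Omega\|g\|$ and $F=\bar f-\min f$. By (2.5), $LS_k\ge(1-\sigma)p_k$, and so

$$\Delta_k\ge\rho_1(1-\sigma)p_k^2/L. \tag{3.1}$$

The letter $K$ denotes positive constants that may depend on $f$, $\Omega$ and the parameters of the method. They do not depend on $\varepsilon$, on $x_1\in\Omega$ or on the steplengths.

A stationary point is *nondegenerate* if its Hessian is nonsingular. If $f\in C^2$ and all stationary points in $\Omega$ are nondegenerate, their number $J$ is finite. Taking the extrema over these points $x^*$, we then define

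$$L_*=\max\|\nabla^2f(x^*)\|,\qquad m=\min\|\nabla^2f(x^*)^{-1}\|^{-1},\qquad \kappa=\frac{L_*+\xi}{m}. \tag{3.2}$$

**Lemma 3.2.** *Suppose that Assumption* 3.1 *holds and that distinct stationary points in $\Omega$ have distinct values. For every $s_0>0$ there is $\Delta_*>0$ with the following property. In any run of Algorithm* 2.1 *from $\Omega$ that contains the steps $k-1,\dots,k+2$,*

$$S_k>s_0\quad\Longrightarrow\quad f_{k-1}-f_{k+3}\ge\Delta_* .$$

*Proof.* Otherwise there is a sequence of runs and indices with $S_k>s_0$ and $f_{k-1}-f_{k+3}\to0$. Passing to a subsequence, we may assume that $x_{k+h}\to z_h$ for $h=-1,\dots,2$. These limits have a common value of $f$, and $z_0\ne z_1$. Hence $z_h$ is nonstationary for some $h\in\{0,1\}$. Write $l=k+h$.

By (3.1), $p_l\to0$ and $p_{l+1}\to0$. Since $G_l$ stays away from zero, (2.6) gives $G_{l-1}\to0$ and $G_{l+1}\to0$. Thus $z_{h-1}$ and $z_{h+1}$ are stationary, and both differ from $z_h$.

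Moreover $D_l\ge G_l^2/p_l\to\infty$, so $d_l$ is eventually given by (2.4). All terms there are bounded except the multiple of $v_{l-1}$. Its coefficient is eventually positive, because $g_l^Ty_{l-1}\to\|g(z_h)\|^2$. Therefore $v_l-v_{l-1}\to0$.

It follows that $z_h-z_{h-1}$ and $z_{h+1}-z_h$ are positive multiples of one unit vector. So $z_{h-1}$ and $z_{h+1}$ are distinct stationary points with the same value, a contradiction. ∎

We can now state the main result.

**Theorem 3.3.** *Suppose that Assumption* 3.1 *holds and $0<\varepsilon\le1/2$. Consider any run of Algorithm* 2.1 *with $\|g_k\|\ge\varepsilon$ for $k=1,\dots,N$.*

(a) *Let $\nu\in[0,1]$. If $\nu>0$, assume that $f\in C^2$ and that $\nabla^2f$ is Hölder continuous on $B$ with exponent $\nu$. Then*

$$N\le K\varepsilon^{-3-1/(1+\nu)}.$$

(b) *If $f\in C^2$ and all stationary points in $\Omega$ are nondegenerate, then $N\le K/\varepsilon$.*

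(c) *If, in addition to the hypotheses of* (b)*, the stationary points in $\Omega$ have distinct values, then*

$$N\le CJ\kappa\log(1/\varepsilon)+K,$$

*where $C$ depends only on $\rho_1$ and $\sigma$.*

*Proof.* Let $\mathcal A$ be the set of active indices in $[1,N-1]$. For $i\in\mathcal A$, let $i^+$ be the next element of $\mathcal A\cup\{N\}$. We sum (2.12) over the intervals $[i,i^+]$. Since $\Psi_N-\Psi_1\le2A\log(\Gamma/\varepsilon)$, there are indices $j(i)\in[i,i^+]$ with

$$N\le C\sum_{i\in\mathcal A}\log\Big(2+\frac{G_i^2+\xi\Delta_i}{G_{j(i)}^2}\Big)+C\log\frac1\varepsilon+K. \tag{3.3}$$

When $f\in C^2$, we test (2.11) at the index $i$ with the mean Hessian

$$H_i=\int_0^1\nabla^2f(x_{i-1}+ts_{i-1})\,dt.$$

*Part* (a). For $\nu=0$, use $H_i=y_{i-1}s_{i-1}^T/S_{i-1}^2$ instead and put $M=2L$. For $\nu>0$, let $M>0$ be a Hölder constant. In both cases

$$\|H_i\|\le L,\qquad \|y_i-H_is_i\|\le M(S_{i-1}+S_i)^{1+\nu}.$$

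The $i$th summand in (3.3) is at most $\log(3G_i^2/\varepsilon^2)+2\xi\Delta_i/\varepsilon^2$. The terms $2\xi\Delta_i/\varepsilon^2$ add up to at most $2\xi F/\varepsilon^2$, and the logarithm for $i=1$ is at most $K\log(1/\varepsilon)$.

Let $i\ge2$ be active. If $(L+\xi)\Delta_i>\eta G_i^2$, then $\log(3G_i^2/\varepsilon^2)\le K\Delta_i/\varepsilon^2$. Otherwise the last condition in (2.11) fails, so $M(S_{i-1}+S_i)^{1+\nu}>\eta G_i$. We have $p_k\ge c_0\varepsilon^3$ for all $k\le N$, by (2.6) and $p_1=G_1$. Hence (2.5) gives $\Delta_{i-1}+\Delta_i\ge\varepsilon^3G_i^{1/(1+\nu)}/K$, and

$$\log\frac{3G_i^2}{\varepsilon^2}\le K\Big(\frac{G_i}\varepsilon\Big)^{1/(1+\nu)}\le K(\Delta_{i-1}+\Delta_i)\,\varepsilon^{-3-1/(1+\nu)}.$$

Since $\sum\Delta_k\le F$, part (a) follows.

*Common estimates for* (b) *and* (c). Near a nondegenerate stationary point $x^*$,

$$f(x)-f(x^*)=\tfrac12g(x)^T\nabla^2f(x^*)^{-1}g(x)+o(\|g(x)\|^2).$$

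So we can choose $r_0>0$ such that, within distance $2r_0$ of each stationary point $x^*\in\Omega$,

$$\|\nabla^2f(x)-\nabla^2f(x^*)\|\le\eta m/4,\qquad m|f(x)-f(x^*)|\le\|g(x)\|^2. \tag{3.4}$$

Let $U$ be the union of the open balls of radius $r_0$ about these points, and let $V$ be the set of their values. Choose $\gamma>0$ with $\|g\|\ge\gamma$ on $\Omega\setminus U$. Define

$$\varphi(t)=\varepsilon^2/m+\min\{\gamma^2/m,\ \operatorname{dist}(t,V)\},\qquad \varphi_k=\varphi(f_k).$$

Then $\varphi\le K$, and $m\varphi_k\le2G_k^2$ for $k\le N$. Direct integration over $[\min f,\bar f]$ gives

$$\int\frac{dt}{\varphi}\le4J\log\frac1\varepsilon+K,\qquad \int\frac{dt}{\varphi^{3/2}}\le\frac K\varepsilon. \tag{3.5}$$

Because $\varphi$ is 1-Lipschitz, every interval $I$ that contains $f_i$ satisfies

$$\int_I\frac{dt}\varphi\ge\ln\Big(1+\frac{|I|}{\varphi_i}\Big). \tag{3.6}$$

For the same reason, $|\ln(\varphi_i/\varphi_{j(i)})|$ is at most the integral of $1/\varphi$ over $[f_{i^+},f_i]$. These intervals do not overlap. Substituting $G_{j(i)}^2\ge m\varphi_{j(i)}/2$ in (3.3), we therefore obtain

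$$N\le C\sum_{i\in\mathcal A}E_i+CJ\log\frac1\varepsilon+K,\qquad E_i=\log\Big(2+\frac{G_i^2+\xi\Delta_i}{m\varphi_i}\Big). \tag{3.7}$$

Each $E_i$ is at most $2\log(1/\varepsilon)+K$. It is thus enough to estimate the terms with $3\le i\le N-3$.

Fix $s_0=\min\{r_0,\eta\gamma/(2L)\}$. Suppose that $i$ is active and $S_{i-1},S_i\le s_0$. If $x_i\in U$, then (3.4) gives

$$\|H_i\|\le2L_*,\qquad \|y_i-H_is_i\|\le\eta mS_i/2\le\eta\|y_i\|.$$

If $x_i\notin U$, then $\|y_i-H_is_i\|\le2Ls_0\le\eta G_i$. In both cases the middle condition in (2.11) must fail. Every active index $i\ge2$ is therefore of one of two types.

- Type I: $2(L_*+\xi)\Delta_i>\eta G_i^2$.
- Type II: $\Delta_i\ge\eta\gamma^2/(L+\xi)$, or $\max\{S_{i-1},S_i\}>s_0$.

For type I, the fraction in $E_i$ lies between $1/2$ and $C\kappa\Delta_i/\varphi_i$. Bernoulli's inequality and (3.6) give

$$E_i\le\log\Big(1+\frac{C\kappa\Delta_i}{\varphi_i}\Big)\le C\kappa\int_{f_{i+1}}^{f_i}\frac{dt}\varphi .$$

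By (3.5),

$$\sum_{\text{type I}}E_i\le CJ\kappa\log\frac1\varepsilon+K. \tag{3.8}$$

For type II we use the intervals $I_i=[f_{i+3},f_{i-2}]$. Almost every real number lies in at most five of them.

*Part* (c). By Lemma 3.2, $|I_i|\ge1/K$ for every index of type II. There are thus at most $K$ such indices. By (3.6), each satisfies

$$E_i\le K+\log\Big(1+\frac{|I_i|}{\varphi_i}\Big)\le K+2\int_{I_i}\frac{dt}\varphi .$$

Their total contribution is at most $CJ\log(1/\varepsilon)+K$. With (3.7) and (3.8), this proves (c).

*Part* (b). By (3.5) and (3.6), at most $K\log(1/\varepsilon)$ indices have $|I_i|\ge\varphi_i/2$. They contribute at most $K\log^2(1/\varepsilon)\le K/\varepsilon$.

Now let $i$ be of type II with $|I_i|<\varphi_i/2$. Then $\varphi_i/2\le\varphi\le2\varphi_i$ on $I_i$. Hence $G_l^2\ge m\varphi_i/4$ for $l=i-2,i-1,i$, and (2.6) gives

$$p_l\ge G_l\varphi_i/K,\qquad l=i-1,\ i. \tag{3.9}$$

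We claim that $|I_i|\ge G_i\varphi_i/K$. There are four cases.

1. If $\Delta_i\ge\eta\gamma^2/(L+\xi)$, the claim holds because $G_i\varphi_i\le K$.
2. If $S_i>s_0$, it follows from (2.5) and (3.9).
3. If there is a restart at $i$, then $p_i=G_i$, and (3.1) gives $\Delta_i\ge G_i^2/K\ge G_i\varphi_i/K$.
4. Otherwise $S_{i-1}>s_0$ and there is no restart at $i$. Then (2.7) and (3.9) give $p_{i-1}\ge(G_{i-1}+\|y_{i-1}\|)\varphi_i/K\ge G_i\varphi_i/K$, and we apply (2.5).

Since $\Delta_i\le\varphi_i$ and $G_i^2\ge m\varphi_i/2$, the claim yields

$$E_i\le\frac{KG_i}{\sqrt{\varphi_i}}\le\frac{K|I_i|}{\varphi_i^{3/2}}\le K\int_{I_i}\frac{dt}{\varphi^{3/2}}.$$

By (3.5), these terms add up to at most $K/\varepsilon$. With (3.7) and (3.8), this proves (b). ∎

**Remark 3.4.** Part (a) with $\nu=0$ contains [8, Thm. 3.4] for $u_k=s_{k-1}$. In (c), the coefficient of the logarithm does not depend on $\mu$, which equals $10^{20}$ in the experiments of [8]. The order $\log(1/\varepsilon)$ cannot be lowered: for $f(x)=x^2/2$, the steps $x_{k+1}=\sigma x_k$ satisfy (1.2).

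**Remark 3.5.** We recall the classical reason why the hypothesis of (c) is generic. Let $f\in C^2$ and $f_c(x)=f(x)-c^Tx$. By Sard's theorem, almost every $c$ is a regular value of $g$, and then all stationary points of $f_c$ are nondegenerate. These points are described by countably many local $C^1$ inverses $X(c)$ of $g$. For two such inverses, the function $c\mapsto f_c(X(c))-f_c(\tilde X(c))$ has gradient $\tilde X(c)-X(c)$. Its zeros with $X(c)\ne\tilde X(c)$ therefore form a null set. So (c) applies to every bounded level set of $f_c$, for almost every $c$.

## 4. Generalization of the technique

Lemma 2.4 uses only (2.9), (2.10) and $C_0\ge4$. We apply it to two families of methods with Wolfe steps.

The *three-term family* is Algorithm 2.1 with $\rho\ge0$, $\xi\ge0$ and $0<\mu\le\infty$. It contains the three-term HS method of Zhang, Zhou and Li [16] without restarts. The proof of Lemma 2.3 applies unchanged.

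The *two-term family* consists of the methods (1.3) that satisfy (1.4) and

$$\beta_k=\chi_k\frac{g_k^Ty_{k-1}}{G_{k-1}^2},\qquad 0\le\chi_k\le\bar\chi. \tag{4.1}$$

Subject to (1.4), it contains PRP and PRP+ with $\bar\chi=1$, and HS and HS+ with $\bar\chi=1/(c_1(1-\sigma))$.

For this family put $\xi=0$ and redefine $T_k=D_k/(c_1G_k)\ge G_k/p_k\ge1$. Then $b_kT_k\ge1-\sigma$ and $T_{k+1}\le1/c_1+\bar\chi b_kT_k$. If $Hs_{k-1}=y_{k-1}$, then

$$g_k^THd_k=-g_k^THg_k+\frac{\chi_k(g_k^Ty_{k-1})^2}{\alpha_{k-1}G_{k-1}^2}\ge-\|H\|G_k^2 .$$

Since $\alpha_k\le\Delta_k/(\rho_1c_1G_k^2)$, both (2.9) and (2.10) hold with

$$C_0=\max\Big\{4,\ \bar\chi+\frac1{c_1(1-\sigma)},\ \frac1{\rho_1c_1}\Big\}.$$

The derivation of (3.1), (3.7), (3.8) and the two types of indices did not use the restart test. It is therefore valid for both families.

**Theorem 4.1.** *Let $f\in C^2$. Suppose that an infinite run of a method from either family converges to a nondegenerate stationary point $x^*$, which may be a saddle point. Let $\kappa$ be defined by* (3.2) *for this single point. Then*

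$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le2^{-1/(C\kappa)},$$

*where $C$ depends only on $C_0$.*

*Proof.* In this proof $K$ may depend on the run. From some index $k_0$ on, all iterates lie in a ball about $x^*$ on which (3.4) holds. Every active index after $k_0$ is then of type I.

Repeat the derivation of (3.7) and (3.8) from the index $k_0$, with $\varphi(t)=\varepsilon^2/m+|t-f(x^*)|$. It shows that $N\le C\kappa\log(1/\varepsilon)+K$ whenever $G_k\ge\varepsilon$ for $k_0\le k\le N$. We may take $C\ge1$, so that $q=2^{-1/(C\kappa)}\ge1/2$. By (3.4) and the monotonicity of $f_k$,

$$\min_{k_0\le k\le N}G_k\le Kq^N,\qquad \Delta_N\le f_N-f(x^*)\le Kq^{2N}. \tag{4.2}$$

Fix $\bar q\in(q,1)$. By (4.2), $G_k<\bar q^{\,k}$ for infinitely many $k$. Suppose that the opposite inequality also holds infinitely often. Then there are arbitrarily large $k$ with

$$G_k\ge\bar q^{\,k}\qquad\text{and}\qquad G_k\ge G_{k-1}/2. \tag{4.3}$$

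For such $k$ we have $\Delta_k=o(G_k^2)$. Also $\|y_k-H_ks_k\|=o(\|y_k\|)$, because the Hessian is continuous and nonsingular at $x^*$. So (2.10) gives

$$G_{k+1}^2\ge G_k^2-K\Delta_k-o(1)G_k\|y_k\|+\|y_k\|^2\ge(1-o(1))G_k^2 .$$

Thus, for large $k$, (4.3) implies $G_{k+1}\ge\bar qG_k$, and hence (4.3) at $k+1$. Then (4.3) holds at all later indices, which is a contradiction.

Therefore $G_k<\bar q^{\,k}$ for all large $k$. Since $\|x_k-x^*\|\le2G_k/m$, the theorem follows on letting $\bar q\downarrow q$. ∎

Under the hypotheses of Theorem 3.3(c), this rate applies to every infinite run of Algorithm 2.1. Indeed, Lemma 3.2 gives $s_k\to0$, and hence $y_k\to0$. By (2.6) and (3.1), $\min\{G_{k-1},G_k\}\to0$, so $G_k\to0$. All accumulation points are then stationary and have the same value, so there is only one.

For nonnegative parameters, a global logarithmic bound holds without any restart test. The proof refines the estimate of Gilbert and Nocedal [9] for the change of the unit directions.

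**Theorem 4.2.** *Suppose that Assumption* 3.1 *holds, that $f\in C^2$, and that the stationary points in $\Omega$ are nondegenerate and have distinct values. Consider a method from the two-term family with all $\beta_k\ge0$, such as PRP+ or HS+ under* (1.4)*. If $0<\varepsilon\le1/2$ and $\|g_k\|\ge\varepsilon$ for $k=1,\dots,N$, then $N\le K\log(1/\varepsilon)$.*

*Proof.* Call step $k$ *long* if $S_k>s_0$, with $s_0$ as in Section 3. It suffices to show that a run has at most $K$ long steps. There are then at most $K$ indices of type II, and (3.7) and (3.8) give the result.

By compactness, there are $\gamma_1>0$ and $\Delta'\in(0,1]$ with the following property. Two points of $\Omega$ whose gradient norms are below $\gamma_1$, and whose values differ by at most $\Delta'$, are less than $s_0/2$ apart. By (4.1), there is $s_1'>0$ such that $\beta_{k+1}\le1/4$ whenever $G_k\ge\gamma_1$ and $S_k\le s_1'$. We shall decrease $\Delta'$, keeping $\gamma_1$ and $s_1'$ fixed.

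A *stretch* is a set of consecutive steps $k_1,\dots,k_2$ with total decrease at most $\Delta'$. Let $[i,j]$ be a maximal subinterval of $[k_1,k_2]$ on which $G_k\ge\gamma_1$. On it, (1.4) and (3.1) give

$$1/D_k\le p_k/(c_1\gamma_1^2)\le K\sqrt{\Delta'}.$$

So $D_k\ge4\Gamma$ if $\Delta'$ is small, and in particular $i\ge2$.

Let $i\le k<j$. If $S_k\le s_1'$, then $D_{k+1}\le\Gamma+D_k/4\le D_k/2$. If $S_k>s_1'$, then (1.2) gives $1/D_k\le K\Delta_k$. In both cases

$$\frac1{D_k}\le\frac1{2D_{k+1}}+K\Delta_k .$$

Summation gives $\sum_{k=i}^j1/D_k\le K\sqrt{\Delta'}$, with $K$ independent of $\Delta'$.

Because $\beta_k\ge0$, we have $\|v_k-v_{k-1}\|\le2\Gamma/D_k$ on $[i,j]$. Fix $\Delta'$ so small that $v_i^Tv_k\ge1/2$ for $i-1\le k\le j$. Then

$$\sum_{k=i-1}^jS_k\le2\|x_{j+1}-x_{i-1}\|.$$

The right side is always at most $2\operatorname{diam}\Omega$. It is less than $s_0$ if $k_1<i$ and $j<k_2$. A step of the stretch between two points with gradient norms below $\gamma_1$ is not long either. So a stretch contains at most $1+4\operatorname{diam}\Omega/s_0$ long steps.

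Finally, a run splits into at most $1+F/\Delta'$ stretches, possibly empty, that are separated by single steps. This bounds the number of long steps. ∎

## 5. A worst-case example

We show that Theorem 3.3(b) is sharp. The idea of cycling along an almost fixed line goes back to Powell [14]. Here the cycle visits four strict local minimizers and never triggers (2.3). The example uses the Wolfe conditions (1.2), not their strong form. Its parameter range includes the values $\rho=10^{-6}$ and $\rho_1=10^{-4}$ of [8].

**Theorem 5.1.** *Let $0<\rho\le1/3$, $0<\rho_1\le1/8$, $\rho_1<\sigma<1$ and $\xi,\mu>0$. There are a function $f\in C^\infty(\mathbb R^2)$, with bounded level sets and only nondegenerate stationary points, and an infinite run of Algorithm* 2.1 *such that*

$$0<\inf_kk\|g_k\|\le\sup_kk\|g_k\|<\infty .$$

*This run needs $\Theta(1/\varepsilon)$ iterations to reach $\|g_k\|<\varepsilon$.*

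*Proof.* Let $a$ be the positive root of

$$3a+3\rho a^2(1+a)=1. \tag{5.1}$$

Then $1/4<a<1/3$. For $c\in\{\pm a,\pm1\}$, define

$$f(w,z)=\frac{(w-c)^2}2+\frac{z^2}{2c^2} \tag{5.2}$$

on the disc of radius $1/10$ about $(c,0)$. We call this disc *well $c$*. The definition is invariant under $x\mapsto-x$. We extend $f$ to the plane at the end.

*One step.* We describe an iterate in well $c$ and its search ray by $(r,P,Y,\iota)$, where $r>0$ is small, $P>0$ and $\iota=\pm1$. The search line, the unit direction and the slope are

$$z=rw+Yr^2,\qquad v=\frac{\iota(1,r)}{\sqrt{1+r^2}},\qquad p=-g^Tv=Pr^3 .$$

These data determine the iterate, because (5.2) is strictly convex. Put $\hat v=(-r,1)/\sqrt{1+r^2}$. All error terms below refer to $r\to0$ and are locally uniform in the other variables.

A point of the line in well $c$ at which $g^Tv=O(r^3)$ has $w=c+O(r^2)$. At such a point,

$$f=\frac{r^2}2+\frac{Yr^3}c+O(r^4),\qquad g^T\hat v=\frac rc+O(r^2).$$

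Let $c'$ be another well, with $\operatorname{sign}(c'-c)=\iota$. Given $t\ge0$, we step to the point of the line in well $c'$ at which $g^Tv=tp$. The second Wolfe condition holds. The step has length $S=|c'-c|+O(r^2)$, and $\theta=6\Delta+3(t-1)pS$. Hence $\Delta/(pS)=Q+O(r)$ and $\ell/p=\omega+O(r)$, where

$$Q=\frac{\iota Y}{Pcc'},\qquad \omega=1+t+\rho\max\{0,6Q+3t-3\}. \tag{5.3}$$

By (2.4) and (2.8), if there is no restart, the next direction $d$ satisfies

$$v^Td=\frac{c-c'}{c\,c'^2\omega Pr}+O(1),\qquad \hat v^Td=-\frac r{c'}\Big(1+\frac{t(c-c')}{\omega c}\Big)+O(r^2),$$

$$-g^Td=\frac{r^2}{c'^2}+O(r^3).$$

The new line passes through the new iterate and has slope $r+\iota\,\hat v^Td/v^Td+O(r^4)$. With $Z=\iota Pc'\big(\omega c/(c-c')+t\big)$, the new data are therefore

$$\begin{aligned}
r'&=r-Zr^2+O(r^3), & P'&=\frac{\omega|c|}{|c-c'|}P+O(r),\\
Y'&=Y+c'Z+O(r), & \iota'&=\iota\operatorname{sign}\frac{c-c'}c .
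\end{aligned} \tag{5.4}$$

*Two steps.* Put $P_0=100/\mu$ and $Y_0=a^2(1+a)P_0/2$. Start in well $a$ with the data $(r,P_0,Y_0,1)$. Step to well $1$ with parameter $t$, which reverses $\iota$. Then step to well $-a$ with parameter $t'$, which keeps $\iota=-1$. In the limit $r\to0$, (5.4) reads

$$\begin{aligned}
P'&=\frac{\omega a}{1-a}P_0, & Y'&=Y_0+tP_0-P',\\
P''&=\frac{\omega'}{1+a}P', & Y''&=Y'-a^2(P''+t'P').
\end{aligned} \tag{5.5}$$

Take $(t,t')=(1,a)$. In the first step, $Q=a(1+a)/2$ and $\omega=2+3\rho a(1+a)$. By (5.1), $\omega=(1-a)/a$. So $P'=P_0$, $Y'=Y_0$ and $Z=0$.

In the second step, $Q$ has the same value, and $6Q+3a-3<0$. So $\omega'=1+a$ and $Z=a(1+a)P_0$, and

$$(P'',Y'')=(P_0,-Y_0). \tag{5.6}$$

In both steps $Q>5/32>\rho_1$, so the first Wolfe condition holds strictly.

Near $(1,a)$, the map $(t,t')\mapsto(P'',Y'')$ given by (5.5) is smooth, and $(t,P'')$ are local coordinates. In these coordinates,

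$$Y''=Y_0+tP_0-(1-a^2)P'-a^2(2+a)P'',$$

$$\frac{\partial Y''}{\partial t}=P_0\big(1-(1+3\rho)a(1+a)\big)\ge\frac{P_0}9 .$$

So this limiting map $\Phi_0$ is a local diffeomorphism. The exact map $\Phi_r$ is continuous and differs from $\Phi_0$ by $O(r)$. Apply Brouwer's theorem to

$$u\mapsto\Phi_0^{-1}\big((P_0,-Y_0)+\Phi_0(u)-\Phi_r(u)\big)$$

on a small closed disc about $(1,a)$. For every small $r$, it gives $(t,t')=(1,a)+O(r)$ for which (5.6) holds exactly. Both steps then satisfy (1.2), and

$$r''=r-a(1+a)P_0r^2+O(r^3). \tag{5.7}$$

After the reflection $x\mapsto-x$, the new iterate is in well $a$ with the data $(r'',P_0,Y_0,1)$. If the initial $r$ is small, the construction can thus be repeated indefinitely. By (5.7), the slope $r$ at iteration $k$ is of exact order $1/k$. So is $G_k=r/|c|+O(r^2)$.

*No restart occurs.* In each step, $\|d\|=(1+O(r))/(c^2P_0r)$ with $c^{-2}<16$. Also $\|\lambda\|\le5r+O(r^2)$, and $\xi|g^Ts|/\|g\|=O(r^2)$ at the new point. Hence

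$$\Upsilon_kD_{k-1}/G_k\le80/P_0+O(r)<\mu .$$

*The first step.* Let $x_2$ be the first point constructed above, with unit direction $v$ and slope $p$. The vector $h=(G_2^2/p)v+g_2$ is nonzero and orthogonal to $g_2$. Prescribe

$$x_1=x_2-\frac{3h}{\|h\|},\qquad g_1=-\frac{G_2^2}{\|h\|^2}h,\qquad f_1=f_2+\frac32G_1 .$$

The point $x_1$ lies outside the closed wells. The step from $x_1$ to $x_2$ is along $d_1=-g_1$. It satisfies (1.2), with $g_2^Td_1=0$ and $\theta_1=0$. For small $r$ we have $\|y_1\|G_1<\mu$, so there is no restart. Then (2.2) gives $d_2=-g_2+h=(G_2^2/p)v$, as required.

*Extension of $f$.* Take a smooth function that equals (5.2) on the wells, is affine with the prescribed data near $x_1$, and equals $\|x\|^2$ outside a large disc. Let $\psi$ be a smooth, compactly supported cutoff. We choose it equal to $1$ near the closure of the remaining region, and equal to $0$ near $x_1$ and on smaller discs in the wells that contain all later iterates.

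The gradient is bounded away from zero where $0<\psi<1$. By Sard's theorem, adding $\psi(x)e^Tx$ for a suitable small vector $e$ makes all stationary points nondegenerate. This does not change the run. ∎

## 6. Conclusion

For the DYT1 method with $u_k=s_{k-1}$, the conclusion $\liminf\|g_k\|=0$ has been replaced by iteration bounds that hold for all Wolfe steps on a bounded level set. The bound is logarithmic for generic $C^2$ functions, and the same is true of PRP+ and HS+ under sufficient descent. If nondegenerate stationary points may share a value, the worst case of DYT1 is of exact order $1/\varepsilon$ in the parameter range of Theorem 5.1. We do not claim that the exponent in Theorem 3.3(a) or the factor $J\kappa$ in Theorem 3.3(c) is optimal. The variants DYT2 and YT–HZ of [8] are not covered, because their leading coefficient need not have the sign of $g_k^Ty_{k-1}$.
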